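\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{Superposition of density modifications and bootstrap confidence bounds\\ for monotone reliability models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density modification indices describe how a failure probability reacts when the law of one input is perturbed. When the laws are estimated from data, all of them are wrong at once. This paper treats that situation for monotone models with independent, separately sampled inputs. Up to a shift of $k$ observations per input, the joint effect of the errors is controlled by a sum of one-at-a-time effects. As a consequence, the percentile bootstrap (ordinary or Bayesian) gives an upper bound with coverage at least $1-\alpha-Ce^{-ck}$, provided that each replicate moves the $k$ safest observations of each input to its worst value. The constants are absolute: they do not depend on the model, the number of inputs, their laws, the sample sizes or the rarity of the failure. For the ordinary bootstrap the exponential rate cannot be improved. Conversely, for $\alpha\le1/2$ and up to $Ce^{-ck}/\alpha$, no distribution-free bound is more likely to certify a true safety requirement than the bootstrap with the opposite shift. The constants are not made explicit, and simulation error is not included.
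\end{abstract}

\section{Introduction}

A structural reliability study combines a computer model with probability laws for its uncertain inputs. The height of a dyke, for example, is justified by a hydraulic code together with laws for the flow rate, the friction and the geometry of the river. These laws come from records of limited length. The computed failure probability is therefore uncertain even if the code can be run without limit.

Let $\mathbf X=(X_1,\dots,X_d)$ have independent components with laws $f_1,\dots,f_d$. Let $h$ be the indicator of the failure event $\{G(\mathbf x)<0\}$, or more generally a Borel function with values in $[0,1]$. For a product law $q=q_1\otimes\dots\otimes q_d$ we write
\[
P(q)=\int h\,dq,\qquad P=P(f).
\]
Throughout, the model is \emph{monotone}: the inputs are oriented so that $h$ is nondecreasing in each of them. This covers coherent systems and many physical codes \cite{Bousquet}. No smoothness is assumed.

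Lema\^itre, Sergienko, Arnaud, Bousquet, Gamboa and Iooss \cite{LSABGI} measure the influence of $X_i$ by modifying $f_i$ alone and recording the change in $P$. One of their motivations is that input laws are estimated from data. Later work compares such modifications through the Fisher--Rao distance \cite{Gauchy,Ketema}, again one input at a time. Three questions stand between these indices and a safety statement.
\begin{itemize}
\item Do one-at-a-time effects say anything about simultaneous errors in all the laws?
\item Can the perturbed failure probabilities be turned into a confidence bound whose level is guaranteed for a rare event and many inputs?
\item Could another method do better with the same data?
\end{itemize}

The usual answer to the second question is the bootstrap \cite{Efron,Rubin,BS}, or empirical likelihood \cite{LQ}. The classical justification of these methods fixes the model and lets the sample sizes grow. For rare events the bootstrap can greatly understate the uncertainty, as the experiments of \cite{HLL} on sums show. Section~\ref{sec:cases} gives a system for which its coverage tends to zero although every input is abundantly observed. Finite-sample theory is most developed for a single bounded mean \cite{RW,Ming}. There the idea of combining Dirichlet weights with a worst-case point appears in \cite{Gaffke,LMT}, and its validity was recently established in \cite{VT}. A two-sample analogue is studied in \cite{FPB}. For binary components, Buehler's construction \cite{Buehler} gives exact limits through a global optimization over the component probabilities; see \cite{Li} for recent work.

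This paper answers the three questions for monotone models, up to a shift of a few observations per input. The number of shifted observations depends only on the accuracy required of the probability statements. To our knowledge, a guarantee for the bootstrap that is uniform over monotone models, dimensions and sample sizes is new. The principle that first-order effects control interactions for monotone functions goes back to Talagrand \cite{Talagrand} and to Benjamini, Kalai and Schramm \cite{BKS} on the discrete cube. Here the error is measured by a displacement of the input laws, and this is what removes the dependence on $d$ and on $P$.

Section~\ref{sec:pert} defines the perturbations. Section~\ref{sec:main} states the three theorems. Section~\ref{sec:cases} examines them on test cases, and Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices.

\section{Perturbations of the input laws}\label{sec:pert}

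Input $i$ takes its values in a known closed set $E_i\subset[-\infty,+\infty]$, and $h$ is defined and monotone on $\prod_iE_i$. We call $\max E_i$ the worst value of the input and $\min E_i$ its best value. We write $q(y)=\int y\,dq$ and $\osc y=\sup y-\inf y$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\paragraph*{Resampling}
For each $i$ we observe $X_{i1},\dots,X_{in_i}$ with law $f_i$. All the observations are independent. We consider the random laws
\begin{equation}\label{eq:schemes}
q_i=\sum_{j=1}^{n_i}w_{ij}\,\delta_{X_{ij}},
\end{equation}
where the weight vectors are independent of one another and of the data. Three schemes are used:
\begin{itemize}
\item the \emph{empirical law} $\hat f_i$, with $w_{ij}=1/n_i$;
\item the \emph{ordinary bootstrap}, in which $q_i$ is the empirical law of $n_i$ draws from $\hat f_i$;
\item the \emph{Bayesian bootstrap}, in which the weights are Dirichlet$(1,\dots,1)$.
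\end{itemize}
In the last two cases $q=\bigotimes_iq_i$ is called a \emph{replicate}. Probability given the data is denoted by $\PP^*$.

\paragraph*{Quantile shifting}
Fix $k\ge0$. The law $q_i^+$ is obtained from $q_i$ by removing its lowest mass $\min(1,k/n_i)$ and placing that mass at the worst value. Symmetrically, $q_i^-$ moves the highest mass $\min(1,k/n_i)$ to the best value. We put $q^\pm=\bigotimes_iq_i^\pm$. For an integer $k$ and a sample of size $n_i$, the first operation replaces the $k$ safest values by the worst one.

\paragraph*{Standard space}
One may always take $E_i=[0,1]$ and $f_i$ uniform. Indeed, write $X_{ij}=F_i^{-1}(V_{ij})$ with $V_{ij}$ uniform, and extend the quantile function by $F_i^{-1}(0)=\min E_i$ and $F_i^{-1}(1)=\max E_i$. The composed model is monotone. Taking images under $F_i^{-1}$ commutes with resampling and with both shifts. This reduction also applies to laws with atoms.

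\section{Definition and properties of the confidence bounds}\label{sec:main}

The first result is a superposition principle. Write $\chi^2(g_i,f_i)=\int(dg_i/df_i-1)^2\,df_i$, which is infinite if $g_i$ has no density. Call a product law $g$ a \emph{local perturbation} if
\begin{equation}\label{eq:local}
g_i\ge f_i/2\quad\text{for all }i,\qquad \sum_in_i\,\chi^2(g_i,f_i)\le c_0k,
\end{equation}
where $c_0$ is the constant of the next theorem.

\begin{theorem}\label{th:super}
There are absolute constants $c_0,C_0>0$ with the following property. Consider a monotone model in the standard space, any sample sizes $n_i$, and $k\ge C_0$. There exist a number $A_0$ and Markov kernels $M_i$, each moving a uniform point with probability at most $k/n_i$, for which the following holds. Put $f^\circ=\bigotimes_iM_if_i$, let $f^\circ_{-i}$ be its marginal on the inputs other than $i$, and define
\begin{equation}\label{eq:A}
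A(q)=A_0+\sum_{i=1}^d\big[P(M_iq_i\otimes f^\circ_{-i})-P(f^\circ)\big]=A_0+\sum_{i=1}^d(q_i-f_i)(\psi_i),
\end{equation}
with $\psi_i(u)=P(M_i\delta_u\otimes f^\circ_{-i})$. Let $b=\sum_i\osc(\psi_i)/n_i$ and $m=c_0kb$. Then:
\begin{enumerate}
\item[(i)] every local perturbation $g$ satisfies $P(g)+m\le A(g)\le P(g^+)-m$;
\item[(ii)] for each scheme \eqref{eq:schemes}, $A(q)\le P(q^+)-m$ with probability at least $1-3e^{-c_0k}$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:super}. Each bracket in \eqref{eq:A} is a one-at-a-time effect, that is, the numerator of an index of \cite{LSABGI} computed at the reference law $f^\circ$.

Part (i) does not involve data, so the $n_i$ may be chosen freely. Suppose that $g_i\ge f_i/2$ and $\sum_i\chi^2(g_i,f_i)\le\epsilon^2$, with $\epsilon$ small. Take $k=C_0$ and $n_i=\lfloor c_0k/\epsilon^2\rfloor$. Then perturbations of amplitude $\epsilon$ superpose up to a shift of mass $C\epsilon^2$ per input. Part (ii) goes much further, because sampling errors spend a fixed amount of divergence on every input, however many inputs there are.

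\begin{definition}
For $\alpha\in(0,1)$ and a replicate $q$, the \emph{shifted bootstrap bounds} are
\[
U^\pm=\inf\big\{u:\ \PP^*\big(P(q^\pm)\le u\big)\ge1-\alpha\big\}.
\]
\end{definition}

For $k=0$ both reduce to the percentile bound, which always lies between them. The next two theorems hold for both bootstraps.

\begin{theorem}\label{th:valid}
For every monotone model with independent inputs, all input laws and sample sizes, all $k\ge0$ and all $\alpha\in(0,1)$,
\begin{equation}\label{eq:valid}
\PP(U^+<P)\le\alpha+Ce^{-ck}.
\end{equation}
If $\alpha\le1/2$ and $k\ge C\log(\max_in_i/\alpha)$, then $\PP(U^+<P)\le\alpha$. Moreover, for any $k$, the largest of the values $P(q^+)$ given by $N$ conditionally independent replicates is below $P$ with probability at most $1/(N+1)+Ce^{-ck}$.
\end{theorem}

In particular, running the bootstrap at level $0.99\alpha$ with $k=C\log(2/\alpha)$ gives coverage at least $1-\alpha$, whatever the dimension and the sample sizes.

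A possibly randomized statistic $U$ is a \emph{distribution-free bound} of level $1-\alpha$ if $\PP_g(U<P(g))\le\alpha$ whenever the data come from a product law $g$ on $\prod_iE_i$. It certifies the requirement ``$P\le u$'' when $U\le u$.

\begin{theorem}\label{th:opt}
Consider a monotone model with independent inputs, any sample sizes, $k\ge0$ and $\alpha\le1/2$. Let $U$ be any distribution-free bound of level $1-\alpha$. For every true law $f$ and every $u\ge P(f)$,
\[
\PP_f(U\le u)\le\PP_f(U^-\le u)+\frac{Ce^{-ck}}{\alpha}.
\]
\end{theorem}

The competitor $U$ may be designed for this particular $f$ and $u$. Thus the best possible performance is enclosed between two versions of the bootstrap that differ by $2k$ observations per input. Both theorems are proved in Appendix~\ref{app:stat}.

\section{Case studies}\label{sec:cases}

\subsection{A single component}
Let $d=1$, $E_1=\{0,1\}$, $h(x)=x$ and $P=(k+1)/n$. With probability $(1-P)^n$, which tends to $e^{-k-1}$, no failure is observed. Then $U^+=k/n<P$ for every $\alpha$. The error term of \eqref{eq:valid} is therefore of the right form: only the constants can be improved.

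\subsection{A large parallel system}
Let $h(\mathbf x)=x_1\cdots x_d$, with Bernoulli$(1/2)$ inputs and $n_i=n$. By Jensen's inequality, a replicate satisfies
\[
\E\sqrt{P(q)/P}\le\Big(\E\sqrt{2\hat f_1(\{1\})}\Big)^d\le e^{-cd/n}.
\]
The last step uses $\sqrt{1+v}\le1+v/2-cv^2$ on $[-1,1]$. The unshifted percentile bound covers $P$ only if $\PP^*(P(q)\ge P)\ge\alpha$. Its coverage is therefore at most $e^{-cd/n}/\alpha$. This tends to zero when $d/n\to\infty$, even if $n\to\infty$. By Theorem~\ref{th:valid}, a fixed $k$ restores the coverage to any prescribed accuracy.

\subsection{A model that is not monotone}
Let $h=1$ when two uniform inputs lie on the same side of $1/2$, and $h=0$ otherwise. Give $g_i$ the densities $1\pm\theta_i$ on the two halves, with $\theta_i\in\{-\epsilon,\epsilon\}$. Then $P(g)=(1+\theta_1\theta_2)/2$, and a shift of mass $O(\epsilon^2)$ changes this by $O(\epsilon^3)$. The alternating sum of $P(g)$ over the four choices of signs is $2\epsilon^2$, whereas that of an additive functional is zero. Theorem~\ref{th:super} is thus false without monotonicity.

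\subsection{The hyperplane and flood models}
These two test cases of \cite{LSABGI} are monotone. For any model, $U^+-U^-\le2k\sum_i1/n_i$. When the model is fixed, $n_i=n\to\infty$ and $k=C\log(n/\alpha)$, the guarantee therefore costs $O(n^{-1}\log n)$. This is negligible against a sampling error of order $n^{-1/2}$.

For short records the cost can be large. In the flood model an infinite flow rate causes failure on its own, so $U^+\ge\min(1,k/n)$, where $n$ is the number of recorded flow rates. A term of order $1/n$ is unavoidable. Give that value the mass $1/(2n)$. The failure probability is then at least $1/(2n)$, and the data are unaffected with probability at least $1/2$. Hence every distribution-free bound satisfies $\PP_f(U<1/(2n))\le2\alpha$.

\section{Discussion}\label{sec:disc}

\subsection{Conclusion on the method}
For a monotone model, simultaneous errors in the input laws act like a sum of one-at-a-time effects, up to a few observations per input. This gives the bootstrap a guarantee that needs no asymptotic regime. We have assumed that $P(q^+)$ is computed exactly. All the shifted replicates are carried by the same finite grid, so a single design on that grid can be reweighted as in \cite{LSABGI}. The resulting simulation error has to be controlled separately.

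\subsection{Equivalent perturbation and support perturbation}
The discussion in \cite{LSABGI} asks for perturbations that are comparable across families of laws, suggests quantile constraints, and raises the issue of the support. The shift used here combines these ideas. It is invariant under increasing changes of variable, its size is set by the amount of data on each input, and it reaches beyond the observed range.

\subsection{Further work}
Our proof gives large constants and does not identify a value of $k$ for practical use. For a single mean, one worst-case point with its own Dirichlet weight is enough \cite{VT}. We do not know whether this extends to all monotone models.

Theorem~\ref{th:opt} measures optimality in observations per input. It does not say that $U^+$ and $U^-$ are numerically close. For a series system of $d$ components that never fail, $U^+=1-(1-k/n)^d$ when $k\le n$, whereas assembling the data into $n$ complete systems gives the bound $\log(1/\alpha)/n$. Sharing the shift between inputs would be useful in such cases. Models that use several independent copies of one unknown law are also left open.

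\section*{Appendices}
\appendix

We work in the standard space. The stochastic order is written $\preceq$. If $q_i\preceq q_i'$ for all $i$, then $q(H)\le q'(H)$ for every bounded monotone $H$.

For $Y\ge0$ let $\|Y\|_{-p}=(\E Y^{-p})^{-1/p}$. By the reverse Minkowski inequality, $\|\cdot\|_{-p}$ is superadditive over sums and integrals of nonnegative variables. By Markov's inequality, each of the events $\{Y>e\|Y\|_p\}$ and $\{Y<\|Y\|_{-p}/e\}$ has probability at most $e^{-p}$. The index $i$ is dropped when a single input is considered.

\section{Properties of the resampling schemes}

In this appendix and the next, $q$ is any of the three schemes \eqref{eq:schemes}. Expectations are over both the data and the weights, so that $\E q_i=f_i$.

\begin{lemma}\label{lem:one}
For a single input:
\begin{enumerate}
\item[(a)] $\E e^{\theta(q-f)(y)}\le\exp(C\theta^2\Var_f(y)/n)$ whenever $|\theta|\osc y\le n/2$;
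\item[(b)] $\|nq(I)+2p\|_{-p}\ge nf(I)$ for every Borel set $I$ and integer $p\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $v=\theta(y-f(y))/n$, so that $|v|\le1/2$. The expectation is at most $f(\omega(v))^n$, where $\omega(v)$ is $e^v$, $\exp(e^v-1)$ and $1/(1-v)$ for the three schemes in turn. The second case follows from $\hat f(e^v)^n\le\exp(n\hat f(e^v-1))$. In the third, write $w_j=\mathcal E_j/\sum_l\mathcal E_l$ with standard exponential variables. Then $w_j=\E[\mathcal E_j/n\mid w]$, and Jensen's inequality applies. In all cases $\omega(v)\le1+v+Cv^2$.

(b) The variable $N=n\hat f(I)$ is binomial, so
\[
\E(N+p)^{-p}\le\E\frac1{(N+1)\cdots(N+p)}\le\frac1{(n+1)\cdots(n+p)f(I)^p}.
\]
Thus $\|N+p\|_{-p}\ge nf(I)$. It remains to see that, given the data, $\|nq(I)+2p\|_{-p}\ge N+p$. For the ordinary bootstrap this follows from the same binomial bound. For the Bayesian bootstrap it is clear if $N\le p$. If $N>p$, the Beta law has negative moment $\prod_{l=1}^p\frac{n-l}{N-l}\le(n/(N-p))^p$, so $\|nq(I)\|_{-p}\ge N-p$ given the data.
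\end{proof}

Fix an even integer $p\ge2$ and put $r=8p$. Let $\mathcal N$ be the set of product laws $\lambda$ with $\sup_I|\lambda_i(I)-f_i(I)|\le r/n_i$ for all $i$. For a bounded function $\gamma\ge0$ on $[0,1]^d$, let $\gamma^\sharp=\sup_{\lambda\in\mathcal N}\lambda(\gamma)$. The next lemma adapts the moment method of \cite{JOR}.

\begin{lemma}\label{lem:plant}
For $l\le p$ and bounded $\gamma_1,\dots,\gamma_l\ge0$, we have $\E\prod_{j\le l}q(\gamma_j)\le\gamma_l^\sharp\,\E\prod_{j<l}q(\gamma_j)$. In particular $\|q(\gamma)\|_p\le\gamma^\sharp$.
\end{lemma}

\begin{proof}
Draw $V^1,\dots,V^l$ independently from $q$, choosing for each input an observation index according to the weights. The left side is $\E\prod_j\gamma_j(V^j)$. Condition on the indices and the values of the first $l-1$ draws. The inputs remain independent.

For input $i$, the last draw repeats an earlier index with probability at most $2(l-1)/n_i$. This is clear for the empirical law. For the ordinary bootstrap, the draw must either repeat a position in the resample or use a new position that carries an old index, and each event has probability at most $(l-1)/n_i$. For the Bayesian bootstrap the bound follows from P\'olya's urn. A new index gives a value with law $f_i$. Hence the conditional law of $V^l$ belongs to $\mathcal N$.
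\end{proof}

\begin{lemma}\label{lem:mart}
Let $\zeta_j$ be uniformly bounded random functions on $[0,1]$, with $\zeta_j$ determined by $q_1,\dots,q_{j-1}$. Then
\[
\Big\|\max_l\Big|\sum_{j\le l}(q_j-f_j)(\zeta_j)\Big|\Big\|_p\le C\Big\|\Big(p\sum_j\frac{\Var_{f_j}\zeta_j}{n_j}\Big)^{1/2}\Big\|_p+Cp\Big\|\sum_j\frac{\osc\zeta_j}{n_j}\Big\|_p .
\]
\end{lemma}

\begin{proof}
The partial sums form a martingale, so Doob's inequality removes the maximum. Hitczenko's theorem \cite{Hit} states that the $L^p$ norm of the sum of an adapted sequence is at most $C$ times that of its decoupled tangent sequence, with $C$ independent of $p\ge1$. Here the decoupled sequence is $(q_j'-f_j)(\zeta_j)$, where $q'$ is an independent copy of $q$. Given $q$, its terms are independent and satisfy Lemma~\ref{lem:one}(a). The moment form of Bernstein's inequality gives the claim.
\end{proof}

\section{Proof of the superposition theorem}\label{app:super}

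We construct an increasing path of perturbations. The error of linearization at a point of the path is bounded by the increase of the failure probability near that point. We then linearize where this increase is smallest, and the rest of the path pays for the error.

\subsection{A path of perturbations}

Let $K$ and $K'\ge7$ be absolute integers, to be chosen in that order. Put
\[
\kappa=(4K+2)r,\qquad\kappa'=K'\kappa,
\]
where $p$ is the largest even integer for which $\kappa+\kappa'\le k$. For suitable $c_0$ and $C_0$, the condition $k\ge C_0$ gives $p\ge\max(2,c_0k)$.

If $n_i\le k$, then $q_i^+=\delta_1$ for every law $q_i$. We freeze such an input at $1$ and let $M_i$ send every point to $1$. This leaves $P(q^+)$ unchanged and can only increase $P(g)$. We may therefore assume that $n_i>k\ge8\kappa$ for all $i$.

For each input put $\rho=1-\kappa/n$ and $\tau=2\kappa/n$. Let $\beta$ be the uniform law on $[0,\tau]$. Let $T(u)=1$ for $u\le\tau$ and $T(u)=u$ otherwise, and let $T\lambda$ be the image of a law $\lambda$. For $0\le t\le\kappa$ define
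\[
\lambda^{[t]}=\rho\,T\lambda+\frac tn\,\delta_1+\frac{\kappa-t}n\,\beta .
\]
These laws increase stochastically with $t$. The operation acts on a product law input by input. The function $\varphi(t)=f^{[t]}(h)$ is a nondecreasing polynomial.

For a nondecreasing function $y$ put $B(y)=y(1)-\beta(y)$. Then
\begin{equation}\label{eq:step}
\osc(y\circ T)\le B(y),\qquad \lambda^{[s]}(y)-f^{[t]}(y)=\rho\,(\lambda-f)(y\circ T)+\frac{s-t}nB(y).
\end{equation}

\subsection{Linearization}

Fix $t\in[0,\kappa-3r]$ and put $s=t+2r$. Let $M_i\lambda=\lambda^{[t]}$, so that $f^\circ=f^{[t]}$. This kernel moves a uniform point with probability at most $3\kappa/n_i\le k/n_i$. Let $y_i^\circ(u)=P(\delta_u\otimes f^\circ_{-i})$. Up to a constant, $\psi_i=\rho_i\,y_i^\circ\circ T_i$. Differentiating the product, as in the Margulis--Russo formula, gives
\begin{equation}\label{eq:russo}
\varphi'(t)=\sum_iB_i(y_i^\circ)/n_i\ge b .
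\end{equation}
Put
\[
L(q)=\varphi(t)+\sum_i(q_i-f_i)(\psi_i),\qquad R(q)=q^{[s]}(h)-L(q).
\]
For a bounded monotone $H$ let $\Delta(H)=f^{[t+3r]}(H)-f^{[t]}(H)$.

\begin{lemma}\label{lem:lin}
$\|R(q)\|_p\le C\big(\Delta(h)+r\varphi'(t)\big)$, where $C$ does not depend on $K$ or $K'$.
\end{lemma}

\begin{proof}
Consider the hybrid laws
\[
Q_j=q_1^{[s]}\otimes\dots\otimes q_j^{[s]}\otimes f_{j+1}^{[t]}\otimes\dots\otimes f_d^{[t]},\qquad 0\le j\le d.
\]
For a bounded monotone $H$, let $y_j^H(u)$ be the integral of $H$ under $Q_j$ with input $j$ frozen at $u$. It is nondecreasing in $u$ and is determined by $q_1,\dots,q_{j-1}$. By \eqref{eq:step},
\begin{equation}\label{eq:hybrid}
Q_j(H)-Q_{j-1}(H)=\rho_j(q_j-f_j)(y_j^H\circ T_j)+2rB_j(y_j^H)/n_j .
\end{equation}
Let $D(H)=2r\sum_jB_j(y_j^H)/n_j$ be the sum of the last terms.

\emph{Step 1: the drift.} The variable $D(H)$ has the form $q(\gamma)$ with $\gamma\ge0$. Replace $q$ by a fixed $\lambda\in\mathcal N$. By \eqref{eq:step},
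\begin{equation}\label{eq:between}
f_j^{[t]}\preceq\lambda_j^{[s]}\preceq f_j^{[t+3r]},
\end{equation}
and the right side of \eqref{eq:hybrid} is at least $rB_j(y_j^H)/n_j$. Summing over $j$ gives $\lambda(\gamma)\le2\Delta(H)$. Lemma~\ref{lem:plant} yields
\begin{equation}\label{eq:drift}
\|D(H)\|_p\le2\Delta(H).
\end{equation}

\emph{Step 2: differences of ordered functions.} Let $H\ge H'$ be bounded and monotone. Put $W_j=Q_j(H-H')\ge0$ and $\bar\Delta=\Delta(H)+\Delta(H')$. We claim that $Y=\max_j|W_j-W_0|$ satisfies
\begin{equation}\label{eq:inner}
\|Y\|_p^2\le C(W_0\bar\Delta+\bar\Delta^2).
\end{equation}
The function $\zeta_j=\rho_j(y_j^H-y_j^{H'})\circ T_j$ is nonnegative. Since $\rho_jT_jf_j\le f_j^{[t]}$ as measures, $f_j(\zeta_j)\le W_{j-1}$. Therefore
\[
\Var_{f_j}\zeta_j\le f_j(\zeta_j)\osc\zeta_j\le(W_0+Y)\osc\zeta_j .
\]
Also $p\sum_j\osc(\zeta_j)/n_j\le D(H)+D(H')$. Combining \eqref{eq:hybrid}, Lemma~\ref{lem:mart}, the Cauchy--Schwarz inequality and \eqref{eq:drift}, we get
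\[
\|Y\|_p\le C\sqrt{(W_0+\|Y\|_p)\bar\Delta}+C\bar\Delta .
\]
This implies \eqref{eq:inner}.

\emph{Step 3: the remainder.} By \eqref{eq:hybrid},
\[
R(q)=D(h)+\sum_i(q_i-f_i)(\zeta_i),\qquad\text{now with }\zeta_i=\rho_i(y_i^h-y_i^\circ)\circ T_i .
\]
We have $\sum_i\osc(\zeta_i)/n_i\le D(h)/(2r)+\varphi'(t)$. By Lemma~\ref{lem:mart} and \eqref{eq:drift}, it suffices to show that $V=\sum_i\Var_{f_i}(\zeta_i)/n_i$ satisfies
\begin{equation}\label{eq:V}
\|V\|_{p/2}\le C\big(\varphi'(t)\Delta(h)+\Delta(h)^2/r\big).
\end{equation}

For $x>x'$ in $(\tau_i,1]$, let $H$ and $H'$ be $h$ with input $i$ frozen at $x$ and at $x'$. In the notation of Step 2, write $W=W_{i-1}=y_i^h(x)-y_i^h(x')$ and note that $W_0=y_i^\circ(x)-y_i^\circ(x')$. Let $\mu_i$ be the restriction of $(\rho_iT_if_i)^{\otimes2}$ to $\{x>x'\}$. Then
\[
V=\sum_i\frac1{n_i}\int(W-W_0)^2\,d\mu_i,
\]
and
\begin{equation}\label{eq:three}
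W\le B_i(y_i^h),\qquad W_0\le B_i(y_i^\circ),\qquad\int\bar\Delta\,d\mu_i\le\Delta(h).
\end{equation}
For the last inequality, the integral is at most
\[
\int\Delta(H)\,df_i^{[t]}(x)=\big(f_i^{[t]}\otimes f_{-i}^{[t+3r]}\big)(h)-\varphi(t)\le\Delta(h).
\]

We split the triples $(i,x,x')$ into two deterministic classes. If $W_0\ge\bar\Delta$, then \eqref{eq:inner} gives $\|(W-W_0)^2\|_{p/2}\le CW_0\bar\Delta$. By Minkowski's inequality, \eqref{eq:three} and \eqref{eq:russo}, this class contributes at most $C\varphi'(t)\Delta(h)$ to $\|V\|_{p/2}$.

If $W_0<\bar\Delta$, then $(W-W_0)^2\le W^2+W_0\bar\Delta$. The second term contributes at most $\varphi'(t)\Delta(h)$. The variable $W$ has the form $q(\gamma)$ with $\gamma\ge0$, and \eqref{eq:between} gives
\[
\gamma^\sharp\le f^{[t+3r]}(H)-f^{[t]}(H')\le W_0+\bar\Delta\le2\bar\Delta .
\]
Let $\int'$ stand for $\sum_in_i^{-1}\int d\mu_i$ restricted to this class. Expand the power $p/2$ of $\int'W^2$ as a multiple integral. Each product has $p$ factors, and Lemma~\ref{lem:plant} lets us replace one factor from each square by $2\bar\Delta$. With \eqref{eq:three} and \eqref{eq:drift}, this gives
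\[
\Big\|\int'W^2\Big\|_{p/2}\le\Big\|\int'2\bar\Delta W\Big\|_{p/2}\le\frac{\Delta(h)}r\|D(h)\|_{p/2}\le\frac{2\Delta(h)^2}r .
\]
This proves \eqref{eq:V}.
\end{proof}

\subsection{Lower bounds for the increments}

The map $T$ moves all the mass of $[0,\tau]$, and this may exceed what the shift allows. When $d$ is large this does happen for some inputs, so we keep track of the excess.

For a single input put $N=nq([0,\tau])$. Lemma~\ref{lem:one}(a) gives $\E e^{N/2}\le e^{C\kappa}$. If $K'$ is large enough, then
\begin{equation}\label{eq:eps}
\|(N-\kappa')_+\|_2\le\varepsilon:=e^{-p}.
\end{equation}
Let $\xi$ be what remains of $q$ on $[0,\tau]$ after its lowest mass $\min(N,\kappa')/n$ has been removed. Define the probability law
\[
\tilde q^{[t]}=q^{[t]}+\rho\big(\xi-\xi([0,\tau])\,\delta_1\big).
\]
The distribution function of $\tilde q^{[\kappa]}$ is at least that of $q$ minus $(\kappa+\kappa')/n$. Hence
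\begin{equation}\label{eq:dom}
\tilde q^{[\kappa]}\preceq q^+ .
\end{equation}

Let $J$ be an interval containing $1$, with complement $J^c$ in $[0,1]$. Then
\begin{equation}\label{eq:J}
\lambda^{[t]}(J)=\rho\lambda(T^{-1}J)+\frac{\kappa-(\kappa-t)\beta(J^c)}n,\qquad\tilde q^{[t]}(J)=q^{[t]}(J)-\rho\,\xi(J^c).
\end{equation}
Given $N$, the variable $q(J^c\cap[0,\tau])$ lies in $[0,N/n]$ and has mean $\beta(J^c)N/n$. By convexity of $x\mapsto(x-\kappa'/n)_+$,
\begin{equation}\label{eq:xi}
\E[\xi(J^c)\mid N]\le\beta(J^c)(N-\kappa')_+/n .
\end{equation}
It follows from \eqref{eq:eps}, \eqref{eq:J} and \eqref{eq:xi} that $\E\tilde q_i^{[s]}\succeq f_i^{[s-\varepsilon]}$. The inputs are independent, so
\begin{equation}\label{eq:loss}
q^{[s]}(h)-\tilde q^{[s]}(h)\ge0,\qquad\E\big[q^{[s]}(h)-\tilde q^{[s]}(h)\big]\le\varphi(s)-\varphi(s-\varepsilon).
\end{equation}

\begin{lemma}\label{lem:gain}
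Let $K'$ be large enough in terms of $K$. For $r\le t_1\le t_2\le\kappa-r$,
\[
\big\|q^{[t_2+r]}(h)-q^{[t_1-r]}(h)\big\|_{-p}\ge\varphi(t_2)-\varphi(t_1),
\]
and the same holds with $\tilde q$ in place of $q$.
\end{lemma}

\begin{proof}
We replace the random pair $(q_i^{[t_2+r]},q_i^{[t_1-r]})$ by $(f_i^{[t_2]},f_i^{[t_1]})$, one input at a time, and show that the negative moment does not decrease. Condition on the other inputs. Each of them carries a stochastically ordered pair of laws. Integrating $h$ against the upper laws and against the lower laws gives two nondecreasing functions $y_2\ge y_1\ge0$ of input $i$. It suffices to prove
\begin{equation}\label{eq:layer}
\big\|q^{[t_2+r]}(y_2)-q^{[t_1-r]}(y_1)\big\|_{-p}\ge f^{[t_2]}(y_2)-f^{[t_1]}(y_1),
\end{equation}
and the same for $\tilde q$. Write $y_l=\int_0^1\1_{\{y_l>v\}}\,dv$. By superadditivity we may assume that $y_l=\1_{J_l}$, where $J_1\subset J_2$ and each $J_l$ is either empty or an interval containing $1$. If $J_2$ is empty there is nothing to prove.

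\emph{Case 1: $J_1\neq\emptyset$.} Since $\xi(J_2^c)\le\xi(J_1^c)$, the variable for $\tilde q$ is at least the one for $q$, so we treat $q$. Put $I=T^{-1}(J_2\setminus J_1)$. By \eqref{eq:J}, the right side of \eqref{eq:layer} is $\rho f(I)+a$ for some $a\ge0$, and the variable on the left is at least $\rho q(I)+a+r\beta(J_1^c)/n$. If $J_1\supset(\tau,1]$, then $I$ is empty. Otherwise $\beta(J_1^c)=1$, and Lemma~\ref{lem:one}(b) applies.

In the two remaining cases $J_1$ is empty and we write $J=J_2$. The variable for $\tilde q$ is now the smaller one, so we treat $Y=\tilde q^{[t_2+r]}(J)$.

\emph{Case 2: $J\subset(\tau,1]$.} Here
\[
nY\ge\rho\big(nq(J)+2p\big)+\rho\big(\min(N,\kappa')+6p\big)+t_2,\qquad nf^{[t_2]}(J)=\rho nf(J)+2\rho\kappa+t_2 .
\]
Lemma~\ref{lem:one}(b) handles the first term. It also gives $\|N+6p\|_{-p}\ge2\kappa+4p$, so that
\[
\E\big(\min(N,\kappa')+6p\big)^{-p}\le(2\kappa+4p)^{-p}+(\kappa')^{-p}\le(2\kappa)^{-p}.
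\]
The last step holds once $(1+2p/\kappa)^{-1}+2/K'\le1$, and $p/\kappa$ depends only on $K$.

\emph{Case 3: $J\supset(\tau,1]$.} Put $w=\beta(J^c)$. The number $a=q^{[t_2+r]}(J)=f^{[t_2]}(J)+rw/n$ is deterministic and at most $1$. We have
\[
Y=a-\rho\,\xi(J^c)\ge Y_0:=\rho\,q((\tau,1])+r/n .
\]
The variable $Y_0$ is a function of $N$. Lemma~\ref{lem:one}(b), used with $2p$, gives $\|Y_0\|_{-2p}\ge\rho(1-\tau)\ge1/2$. Now use $a^p-Y^p\le p(a-Y)$, then \eqref{eq:xi}, the Cauchy--Schwarz inequality and \eqref{eq:eps}:
\[
\E(a/Y)^p\le1+p\,\E\big[\xi(J^c)Y_0^{-p}\big]\le1+\frac{pw}n\,2^p\varepsilon\le\Big(1+\frac{rw}n\Big)^p\le\Big(\frac a{f^{[t_2]}(J)}\Big)^p .
\]
This is \eqref{eq:layer}.
\end{proof}

\subsection{Choice of the reference law}

Divide $[r,\kappa-r]$ into $K$ intervals of length $4r$. Let $[t_0,t_0+4r]$ be one on which $\varphi$ increases least, and let $\Delta_*$ be this increase. Put
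\[
\Gamma_-=\varphi(t_0)-\varphi(r),\qquad\Gamma_+=\varphi(\kappa-r)-\varphi(t_0+4r),\qquad\text{so that }\Gamma_-+\Gamma_+\ge(K-1)\Delta_* .
\]
By averaging over $[t_0,t_0+r]$, we find $t$ in that interval such that, with $s=t+2r$,
\begin{equation}\label{eq:t}
\varphi'(t)+\frac{\varphi(s)-\varphi(s-\varepsilon)}\varepsilon\le\frac{2\Delta_*}r .
\end{equation}
This choice does not depend on the resampling scheme. Since $\Delta(h)\le\Delta_*$, Lemma~\ref{lem:lin} gives $\|R(q)\|_p\le C_1\Delta_*$, with $C_1$ independent of $K$ and $K'$.

\emph{Random laws.} By this bound, by \eqref{eq:loss} with \eqref{eq:t}, and by Lemma~\ref{lem:gain}, each of the inequalities
\[
|R(q)|\le eC_1\Delta_*,\qquad q^{[s]}(h)-\tilde q^{[s]}(h)\le\Delta_*,\qquad\tilde q^{[\kappa]}(h)-\tilde q^{[s]}(h)\ge\Gamma_+/e
\]
fails with probability at most $e^{-p}$. When all three hold, \eqref{eq:dom} gives
\begin{equation}\label{eq:up}
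P(q^+)\ge L(q)+\Gamma_+/e-(1+eC_1)\Delta_* .
\end{equation}

\emph{Local perturbations.} Let $g$ satisfy \eqref{eq:local}, and let $\Lambda$ be the likelihood ratio of the whole data set under $g$ and $f$. Then $\E\Lambda^2=\prod_i(1+\chi^2(g_i,f_i))^{n_i}\le e^p$. Interpolation between $L^1$ and $L^2$ gives $\|\Lambda\|_{p/(p-1)}\le e$. For a statistic $Y\ge0$, H\"older's inequality and $\E_gY\ge1/\E_g(1/Y)$ yield
\[
\|Y\|_{-p}/e\le\E_gY\le e\|Y\|_p ,
\]
where the norms are taken under $f$. Moreover $\E_g\hat f(\gamma)=g(\gamma)$ for every bounded $\gamma$. Lemmas~\ref{lem:lin} and~\ref{lem:gain}, applied to the empirical law, therefore give
\[
|R(g)|\le eC_1\Delta_*,\qquad g^{[\kappa]}(h)-g^{[s]}(h)\ge\Gamma_+/e,\qquad g^{[s]}(h)-g^{[0]}(h)\ge\Gamma_-/e .
\]
The condition $g_i\ge f_i/2$ implies that $g_i\ge(\kappa/n_i)\beta_i$ on $[0,\tau_i]$. Comparing distribution functions, we get $g_i\preceq g_i^{[0]}$. Also
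\[
g_i([0,\tau_i])\le\tau_i+\sqrt{\tau_i\,\chi^2(g_i,f_i)}\le3\kappa/n_i,
\]
so $g_i^{[\kappa]}\preceq g_i^+$. Hence \eqref{eq:up} holds with $g$ in place of $q$, and
\begin{equation}\label{eq:down}
P(g)\le L(g)-\Gamma_-/e+eC_1\Delta_* .
\end{equation}

\emph{Conclusion.} Put $A=L+(\Gamma_+-\Gamma_-)/(2e)$. Choose $K$ so that $(K-1)/(2e)\ge2+eC_1$, and then choose $K'$. By \eqref{eq:up} and \eqref{eq:down}, the inequalities of Theorem~\ref{th:super} hold with $\Delta_*$ in place of $m$. Finally, \eqref{eq:t} and \eqref{eq:russo} give $\Delta_*\ge rb/2\ge c_0kb=m$. \qed

\section{Proofs of the coverage and optimality properties}\label{app:stat}

\subsection{The additive statistic}

For $A$ as in \eqref{eq:A} and a replicate $q$, put
\[
S=A(\hat f)-A(f),\qquad S^*=A(q)-A(\hat f),\qquad\sigma^2=\sum_i\Var_{f_i}(\psi_i)/n_i .
\]
Let $Z$ be standard normal, with distribution function $\Phi$, and let $z_a=\Phi^{-1}(1-a)$. For $x\ge2$, call two real variables $Y,Y'$ \emph{$x$-close} if
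\[
\PP(Y\le u)\le\PP(Y'\le u+Cxb)+Ce^{-x}\qquad\text{for all }u,
\]
and the same holds with $Y$ and $Y'$ exchanged. We use two published results.
\begin{itemize}
\item (Zaitsev \cite{Zaitsev}, in dimension one.) Suppose that independent centred variables $Y_j$ satisfy $|\E Y_j^l|\le\frac12\,l!\,b^{l-2}\,\E Y_j^2$ for all $l\ge3$. Then their sum is $x$-close to a centred normal variable with the same variance. The condition holds in particular if $|Y_j|\le b$.
\item (Maurer and Pontil \cite[Theorem 10]{MP}.) Take $n\ge2$ independent observations from one law on $[0,1]$. For every $x>0$, the square root of the unbiased sample variance differs from the standard deviation by more than $\sqrt{2x/(n-1)}$ with probability at most $2e^{-x}$.
\end{itemize}

\begin{lemma}\label{lem:gauss}
The variable $S$ is $x$-close to $\sigma Z$. With probability at least $1-e^{-x}$, so is $S^*$ given the data.
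\end{lemma}

\begin{proof}
The first claim is Zaitsev's theorem. Let $\hat\sigma^2=\sum_i\Var_{\hat f_i}(\psi_i)/n_i$. For the ordinary bootstrap, the same theorem shows that $S^*$ is $x$-close to $\hat\sigma Z$ given the data.

For the Bayesian bootstrap, write $w_{ij}=\mathcal E_{ij}/(n_i\bar{\mathcal E}_i)$, where $\bar{\mathcal E}_i$ is the mean of the standard exponential variables $\mathcal E_{ij}$. Put $S_i^*=(q_i-\hat f_i)(\psi_i)$. Given the data, Zaitsev's theorem applies to
\[
\sum_i\bar{\mathcal E}_iS_i^*=\sum_{i,j}\frac{\psi_i(X_{ij})-\hat f_i(\psi_i)}{n_i}\,(\mathcal E_{ij}-1),
\]
which has variance $\hat\sigma^2$. The Jensen argument of Lemma~\ref{lem:one}(a), applied given the data, shows that $\|S_i^*\|_x\le C\osc(\psi_i)\min(1,\sqrt{x/n_i})$. The variable $\bar{\mathcal E}_i$ is independent of $S_i^*$, and $\|\bar{\mathcal E}_i-1\|_x\le C(\sqrt{x/n_i}+x/n_i)$. Hence $\|\sum_i(\bar{\mathcal E}_i-1)S_i^*\|_x\le Cxb$, and again $S^*$ is $x$-close to $\hat\sigma Z$.

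Finally, the Maurer--Pontil bound and Minkowski's inequality give
\[
\|\hat\sigma-\sigma\|_x\le\sum_in_i^{-1/2}\Big\|\sqrt{\Var_{\hat f_i}\psi_i}-\sqrt{\Var_{f_i}\psi_i}\Big\|_x\le C\sqrt x\,b .
\]
Thus $|\hat\sigma-\sigma|\le C\sqrt x\,b$ with probability at least $1-e^{-x}$. Since $\PP(|Z|>\sqrt{2x})\le2e^{-x}$, the variables $\hat\sigma Z$ and $\sigma Z$ are then $x$-close.
\end{proof}

In the two proofs below we may assume that $k$ exceeds any given absolute constant. Take $x=c_1k$, with $c_1$ small enough that every error $O(xb)$ below is at most $m/4$. Put $\eta=Ce^{-x}$ with $C$ large. Call the data \emph{regular} if $S^*$ is conditionally $x$-close to $\sigma Z$ and the inequality of Theorem~\ref{th:super}(ii) fails with conditional probability at most $\eta$. By Lemma~\ref{lem:gauss} and Markov's inequality, the data are regular with probability at least $1-\eta$.

\subsection{Proof of Theorem~\ref{th:valid}}

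Let $\pi=\PP^*(P(q^+)\ge P)$. If $U^+<P$, then $\pi\le\alpha$, so it suffices to bound $\PP(\pi\le\alpha)$. We may assume that $\alpha+2\eta<1$.

Theorem~\ref{th:super}(i) with $g=f$ gives $P\le A(f)-m$. When the inequality in (ii) holds, it follows that
\[
P(q^+)-P\ge S+S^*+2m .
\]
If $\sigma=0$, then $S=S^*=0$ almost surely, and $\pi\ge1-\eta>\alpha$ for regular data. Suppose that $\sigma>0$. For regular data with $\pi\le\alpha$,
\[
1-\alpha\le\PP^*(S^*\le-S-2m)+\eta\le\Phi\Big(\frac{-S-3m/2}\sigma\Big)+2\eta .
\]
This forces $S\le-\sigma z_{\alpha+2\eta}-3m/2$. By Lemma~\ref{lem:gauss},
\begin{equation}\label{eq:pi}
\PP(\pi\le\alpha)\le\Phi(-z_{\alpha+2\eta}-m/\sigma)+2\eta\le\alpha+4\eta .
\end{equation}
This proves \eqref{eq:valid}.

Let $\bar n=\max_in_i$. Then $\sigma^2\le\bar nb^2$, so $m/\sigma\ge\bar n^{-1/2}$. The normal hazard rate is bounded below on $[z_{3/4},\infty)$. For $\alpha\le1/2$, the middle expression in \eqref{eq:pi} is therefore at most $\alpha(1-c\bar n^{-1/2})+4\eta$. This is at most $\alpha$ when $k\ge C\log(\bar n/\alpha)$.

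Finally, the probability that $N$ replicates all give values below $P$ is
\[
\E(1-\pi)^N=\int_0^1N(1-a)^{N-1}\,\PP(\pi\le a)\,da\le\frac1{N+1}+4\eta ,
\]
which is the last claim. \qed

\subsection{Proof of Theorem~\ref{th:opt}}

Apply Theorem~\ref{th:super} to the monotone model $1-h(1-u_1,\dots,1-u_d)$. This gives an additive functional, still denoted by $A$, such that $P(g)\ge A(g)+m$ for all local perturbations, and $P(q^-)\le A(q)-m$ with probability at least $1-3e^{-c_0k}$. All the notation above now refers to this functional. Put $v=u-A(f)$. Since $u\ge P$, we have $v\ge m$. We may assume that $\alpha\ge4\eta$.

If $\sigma=0$, then $U^-\le u$ for regular data, and the theorem follows. Suppose that $\sigma>0$, so that $m>0$. For regular data,
\[
\PP^*(P(q^-)\le u)\ge\Phi\Big(\frac{v+3m/4-S}\sigma\Big)-2\eta .
\]
The right side is at least $1-\alpha$ when $S\le v+3m/4-\sigma z_{\alpha-2\eta}$. Hence
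\begin{equation}\label{eq:power}
\PP_f(U^-\le u)\ge\Phi\Big(\frac{v+m/2}\sigma-z_{\alpha-2\eta}\Big)-2\eta .
\end{equation}
Both $|z_{\alpha-2\eta}|$ and $|z_{\alpha+\eta}|$ are at most $\sqrt{2x}$. If $v\ge3\sigma\sqrt x$, the right side of \eqref{eq:power} is at least $1-3\eta$, and again the theorem follows.

Otherwise put $\theta=v/\sigma^2$, and let $g_i$ have density proportional to $\exp(\theta\psi_i/n_i)$. We have $\theta v\le9x$ and $\theta b\le9xb/m\le1/2$ for $c_1$ small. Therefore $g_i\ge f_i/2$, and
\[
\sum_in_i\chi^2(g_i,f_i)\le e\,\theta^2\sigma^2\le9ex\le c_0k .
\]
So $g$ is a local perturbation. Along the exponential family from $f$ to $g$, the variance of $S$ stays within a factor $e^{\theta b}$ of $\sigma^2$, and it is the derivative of the mean. Under $g$, the variable $S$ thus has mean $v+O(xb)$ and standard deviation $\sigma+O(\sqrt x\,b)$. It follows that
\[
P(g)\ge A(f)+\E_gS+m>u .
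\]
Since $U$ is distribution-free, $\PP_g(U\le u)\le\alpha$.

Put $y=v-\sigma z_{\alpha+\eta}+m/4$. Zaitsev's theorem, applied under $g$, gives $\PP_g(S\le y)\ge\alpha$. The likelihood ratio of $f$ to $g$ is a decreasing function of $S$. By the Neyman--Pearson lemma,
\[
\PP_f(U\le u)\le\PP_f(S\le y)\le\Phi\Big(\frac{v+m/2}\sigma-z_{\alpha+\eta}\Big)+\eta .
\]
For $4\eta\le\alpha\le1/2$ we have $z_{\alpha-2\eta}-z_{\alpha+\eta}\le C\eta/\alpha$. Comparison with \eqref{eq:power} completes the proof. \qed

\end{document}
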